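\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\newcommand{\cH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wto}{\rightharpoonup}
\DeclareMathOperator{\dist}{dist}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{exa}{Example}
\newtheorem{alg}{Algorithm}

\begin{document}

\title{The splitting gradient algorithm without weak continuity:\\
nonmonotone and unsolvable equilibrium problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Muu, Duc and Le proposed a splitting gradient algorithm for paramonotone equilibrium problems in Hilbert space. Their convergence theorem assumes that the bifunction is monotone and weakly upper semicontinuous in its first argument, that the subgradients are bounded on bounded sets, and that a solution exists. We improve this theorem in two ways, without changing the algorithm and without any weak continuity assumption. First, the iterates converge weakly for a class of bifunctions that need not even be pseudomonotone: monotonicity may fail by an arbitrary multiple of the gap to a solution. Second, for monotone bifunctions, local boundedness of the subgradients is enough and solvability need not be assumed. If the associated operator is paramonotone, then either the iterates converge weakly to a solution, or there is no solution and their norms tend to infinity. Examples show that both extensions are strict and that the main remaining assumptions cannot be omitted.
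\end{abstract}

\section{Introduction}

Let $C$ be a nonempty closed convex set in a real Hilbert space $\cH$, and let $f:C\times C\to\R$ vanish on the diagonal. We study the equilibrium problem
\[
\text{find } x\in C \text{ such that } f(x,y)\ge 0\quad\forall y\in C, \tag{EP}
\]
and write $S$ for its solution set. Convex programs, variational inequalities and Nash games all take this form \cite{BO}. The simplest methods for (EP) replace $x^k$ by a projected subgradient step, or a proximal step, for the convex function $f(x^k,\cdot)$. A rotation of the plane shows that monotonicity alone does not make them converge. The usual additional assumption is paramonotonicity, under which convergence in $\R^n$ was proved by Bello Cruz and Iusem \cite{BI} and by Santos and Scheimberg \cite{SS}.

For $f=f_1+f_2$, Muu, Duc and Le \cite{MDL} (see also \cite{DL,ML}) split the step into one strongly convex program for each component. Their Theorem~1 states that the iterates converge weakly to a solution if $f$ is paramonotone and
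\begin{itemize}
\item[(a)] $f(\cdot,y)$ is weakly upper semicontinuous;
\item[(b)] $f$ is monotone;
\item[(c)] the diagonal subgradients of $f_1,f_2$ are bounded on bounded sets;
\item[(d)] $S\ne\emptyset$;
\item[(e)] the subproblems satisfy a constraint qualification.
\end{itemize}
The convergence is strong if $f$ is also strongly pseudomonotone.

Condition (a) is restrictive in infinite dimensions, where it can fail for a Lipschitz and strictly monotone operator. It is not needed in convex minimization \cite{AIS}. Beyond that case, the standard sufficient condition for weak convergence of such iterations is the demipositivity of Bruck \cite{Bruck}; see \cite[Section~6]{PS}. It requires a zero $x^*$ of the operator $A$ such that, if $x_n\wto x$, the vectors $q_n\in A(x_n)$ are bounded and $\ip{q_n}{x_n-x^*}\to0$, then $0\in A(x)$. This is again a weak closedness assumption. Other approaches change the method, either by averaging the iterates \cite[Theorem~2]{MDL} or, for nonmonotone problems, by adding line searches and cutting half-spaces \cite{BD,DHF}.

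In this paper we keep the algorithm of \cite{MDL}, allow any number of components, and remove (a) and (e) throughout. Theorem~\ref{thm1} also replaces (b) by an inequality that allows $f$ not to be pseudomonotone. Theorem~\ref{thm2} keeps (b), weakens (c) to local boundedness, and removes (d): when the operator associated with $f$ is paramonotone, one bounded subsequence of iterates already forces a solution to exist and the whole sequence to converge weakly. For merely monotone problems a bounded subsequence does not imply solvability, by a construction of Edelstein \cite{Ed}. Each of our two theorems contains Theorem~1 of \cite{MDL}, and neither assumes demipositivity.

We do not rely on the proof in \cite{MDL}. It finds one weak cluster point in $S$, whereas in infinite dimensions all of them have to be examined. Our main tool, Lemma~\ref{key}, takes two successive weak limits of time translates of a possibly unbounded curve. It plays the role that the invariance principle of Dafermos and Slemrod \cite{DS} plays for precompact orbits. Its linear prototype is the weak stability of completely nonunitary contractions, which goes back to Foguel \cite{Fo}. We also use almost nonexpansive curves, a notion due to Djafari Rouhani \cite{DR}, and the classical idea of comparing an iteration with proximal sequences restarted along it \cite[Section~8]{PS}.

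Section~2 collects definitions and known lemmas. Section~3 contains the assumptions, the algorithm and the proofs. Section~4 gives examples, and Section~5 concludes.

\section{Preliminaries}

\begin{defi}
The bifunction $f$ is called
\begin{itemize}
\item[(i)] \emph{monotone} if $f(x,y)+f(y,x)\le0$ for all $x,y\in C$;
\item[(ii)] \emph{pseudomonotone} if $f(x,y)\ge0$ implies $f(y,x)\le0$;
\item[(iii)] \emph{strongly pseudomonotone} if, for some $\mu>0$, $f(x,y)\ge0$ implies $f(y,x)\le-\mu\|x-y\|^2$;
\item[(iv)] \emph{paramonotone with respect to $S$} if $x^*\in S$, $x\in C$ and $f(x^*,x)=f(x,x^*)=0$ imply $x\in S$;
\item[(v)] \emph{upper hemicontinuous} if $\limsup_{t\downarrow0}f(x+t(z-x),y)\le f(x,y)$ for all $x,y,z\in C$.
\end{itemize}
\end{defi}

The operator associated with $f$ is
\[
A(x):=\{q\in\cH:\ f(x,y)\ge\ip{q}{y-x}\ \ \forall y\in C\},\qquad x\in C.
\]
Its values are closed and convex, and $x\in S$ exactly when $0\in A(x)$. If $f$ is monotone, so is $A$. A monotone $A$ is \emph{paramonotone} \cite{Iu} if
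\[
q\in A(x),\quad q'\in A(x'),\quad \ip{q-q'}{x-x'}=0\quad\Longrightarrow\quad q'\in A(x).
\]
Unlike (iv), this condition is not vacuous when $S=\emptyset$. It holds if $f(x,y)+f(y,x)<0$ for $x\ne y$. It also holds if $f(x,y)=\ip{F(x)}{y-x}+\varphi(y)-\varphi(x)$ with $F$ paramonotone and $\varphi$ convex.

Cluster points are always understood along sequences. We use two known results.

\begin{lem}[\cite{Op}]\label{opial}
Let $E\subset\cH$ be nonempty. If $\|x^k-p\|$ converges for every $p\in E$ and every weak cluster point of $\{x^k\}$ lies in $E$, then $\{x^k\}$ converges weakly to a point of $E$.
\end{lem}

\begin{lem}[{\cite{BO}, \cite[Lemma 2.12]{CH}}]\label{res}
Let $f$ be monotone and upper hemicontinuous, with $f(x,x)=0$ and $f(x,\cdot)$ convex and lower semicontinuous for all $x\in C$. Then for every $v\in\cH$ and $\lambda>0$ there is $z\in C$ with $(v-z)/\lambda\in A(z)$.
\end{lem}

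We also use two standard facts. A nonnegative sequence satisfying $\alpha_{k+1}\le\alpha_k+\sigma_k$, where $\sigma_k\ge0$ is summable, converges. A Lipschitz curve in $\cH$ is differentiable almost everywhere and is the integral of its derivative.

\section{The problem, the algorithm and its convergence}

\subsection{The problem}

From now on $f=f_1+\dots+f_m$, where $f_i:C\times C\to\R$ and $f_i(x,x)=0$. For each $x\in C$ we are given a nonempty set $G_i(x)$ of vectors $g$ such that $f_i(x,y)\ge\ip{g}{y-x}$ for all $y\in C$. In \cite{MDL} one has $m=2$ and $G_i(x)=\partial_2f_i(x,x)$. Since $G_1(x)+\dots+G_m(x)\subset A(x)$, the set $A(x)$ is nonempty for every $x\in C$. We shall refer to the following assumptions.

\begin{itemize}
\item[(B1)] Each $f_i(x,\cdot)$ is convex and lower semicontinuous on $C$, and $f$ is upper hemicontinuous.
\item[(B2)] If $\{v^k\}\subset C$ is bounded and $g^k\in G_i(v^k)$, then $\{g^k\}$ is bounded.
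\item[(B2$'$)] If $\{v^k\}\subset C$ converges in norm and $g^k\in G_i(v^k)$, then $\{g^k\}$ is bounded.
\item[(B3)] $S\ne\emptyset$. For every $x^*\in S$ one has $f(x,x^*)\le0$ for all $x\in C$, and $\ip{q}{x-x^*}>0$ for all $x\in C\setminus S$ and $q\in A(x)$.
\item[(B4)] For every $x^*\in S$, every bounded $B\subset C$ and every $\delta>0$ there is $c>0$ such that
\begin{equation}\label{rel}
f(x,y)+f(y,x)\le -c\,[f(x,x^*)+f(y,x^*)]
\end{equation}
whenever $x,y\in B$, $\dist(x,S)\ge\delta$ and $f(x,x^*)\ge-1/c$.
\item[(B5)] If $v^k\in C$, $v^k\wto x^*\in S$ and $f(v^k,x^*)\to0$, then $v^k\to x^*$ in norm.
\end{itemize}

\begin{rem}\label{rem1}
Suppose $S\neq\emptyset$. If $f$ is pseudomonotone and paramonotone with respect to $S$, then (B3) holds. Indeed, $f(x,x^*)\le0$ by pseudomonotonicity. If $\ip{q}{x-x^*}\le0$, then $f(x,x^*)\ge0$, so $f(x,x^*)=f(x^*,x)=0$ and $x\in S$. For such $f$, assumption (B4) holds in each of the following cases.
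\begin{itemize}
\item[(i)] $f$ is monotone. Then any $c>0$ works.
\item[(ii)] $f$ is strongly pseudomonotone. Then no $x$ meets the restrictions in (B4) once $c>1/(\mu\delta^2)$. In this case paramonotonicity and (B5) are automatic.
\item[(iii)] $\dim\cH<\infty$ and $f(\cdot,x^*)$ is upper semicontinuous. By compactness, again no $x$ meets the restrictions when $c$ is large.
\end{itemize}
Assumption (B2$'$) holds if $G_i$ is a norm continuous map, or the subdifferential of a continuous convex function on $\cH$. In infinite dimensions (B2) can fail in both cases.
\end{rem}

The dual problem has the solution set $S^d:=\{x\in C: f(y,x)\le0\ \forall y\in C\}$, which is closed and convex under (B1). Moreover $S^d\subset S$, by Minty's argument. Namely, if $x\in S^d$ and $x_t=x+t(y-x)$, then $0\le(1-t)f(x_t,x)+tf(x_t,y)$, so $f(x_t,y)\ge0$, and we let $t\downarrow0$. Hence $S=S^d$ is closed and convex if, in addition, (B3) holds or $f$ is monotone.

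\subsection{A lemma on curves}

\begin{defi}
A Lipschitz curve $u:[0,\infty)\to\cH$ is \emph{asymptotically regular} if $\|u(t+h)-u(t)\|\to0$ as $t\to\infty$ for every $h>0$. It is \emph{almost nonexpansive} if there is a nonincreasing function $\theta:[0,\infty)\to[0,\infty)$ tending to $0$ such that
\begin{equation}\label{ane}
\|u(t+h)-u(t'+h)\|^2\le\|u(t)-u(t')\|^2+\theta(t)+\theta(t')\qquad\forall t,t',h\ge0.
\end{equation}
A triple $(z,q,e)\in\cH\times\cH\times\R$ is \emph{admissible} for $u$ if, for every $h>0$,
\begin{equation}\label{adm}
\limsup_{t\to\infty}\Big[\|u(t+h)-z\|^2-\|u(t)-z\|^2+2\int_t^{t+h}\ip{q}{u(r)-z}\,dr\Big]\le2he.
\end{equation}
\end{defi}

The curve in the next lemma need not be bounded.

\begin{lem}\label{key}
Let $u$ be Lipschitz, and either asymptotically regular or almost nonexpansive. Suppose that $t_n\to\infty$ and $u(t_n)\wto\bar w$. Then there is a Lipschitz curve $\gamma:\R\to\cH$, with values in the closed convex hull of the range of $u$, that has the following properties.
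\begin{itemize}
\item[(i)] For all $s,s'$, the distance $\|\gamma(s+h)-\gamma(s'+h)\|$ does not depend on $h\in\R$. Moreover $\{\gamma(t_n)\}$ has a bounded subsequence.
\item[(ii)] If $(z,q,e)$ is admissible for $u$, then $\ip{\gamma'(s)+q}{\gamma(s)-z}\le e$ at every $s$ where $\gamma$ is differentiable.
\item[(iii)] If $p\in\cH$ and $\|u(t)-p\|$ converges as $t\to\infty$, then $\|\gamma(s)-p\|$ is constant in $s$. If this constant is zero, then $\bar w=p$.
\end{itemize}
\end{lem}

\begin{proof}
If $u$ is asymptotically regular, take $\gamma\equiv\bar w$. Then (i) and (iii) are trivial. Along $t=t_n$ the bracket in \eqref{adm} tends to $2h\ip{q}{\bar w-z}$, which gives (ii). So assume \eqref{ane}. We pass to subsequences of $\{t_n\}$ without changing notation.

\emph{Step 1: construction of $\gamma$.} For $\tau\ge0$ and every $t\ge 0$, \eqref{ane} gives
\[
\limsup_{r\to\infty}\|u(r+\tau)-u(r)\|^2\le\|u(t+\tau)-u(t)\|^2+2\theta(t).
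\]
Hence $d(\tau):=\lim_{t\to\infty}\|u(t+\tau)-u(t)\|^2$ exists, and $d(\tau)\le\|u(\tau)-u(0)\|^2+2\theta(0)$. In particular $\{d(t_n)\}$ is bounded.

The maps $s\mapsto u(t_n+s)$ have a common Lipschitz constant and are bounded at $s=0$. By a diagonal argument over rational $s$, we may assume that
\[
u(t_n+s)\wto w(s),\qquad \|u(t_n+s)\|\to b(s)\qquad\forall s\in\R,
\]
where $w$ and $b$ are Lipschitz and $w(0)=\bar w$. With $\alpha:=b^2-\|w\|^2\ge0$ we get
\begin{equation}\label{lim1}
\lim_n\|u(t_n+s)-z\|^2=\|w(s)-z\|^2+\alpha(s)\qquad\forall s\in\R,\ z\in\cH.
\end{equation}
Letting $l\to\infty$ in $\|u(t_l-t_n)\|\le\|u(t_l)\|+\|u(t_l)-u(t_l-t_n)\|$ yields
\[
\|w(-t_n)\|\le b(-t_n)\le b(0)+\sqrt{d(t_n)}.
\]
The right-hand side is bounded, so a second diagonal argument applies. We may thus assume that, for all $s$, the sequence $b(s-t_n)$ converges and $w(s-t_n)\wto\gamma(s)$. The curve $\gamma$ is Lipschitz and lies in the closed convex hull of the range of $u$. With $\rho(s):=\lim_n b(s-t_n)^2-\|\gamma(s)\|^2\ge0$ we get
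\begin{equation}\label{lim2}
\lim_n\big[\|w(s-t_n)-z\|^2+\alpha(s-t_n)\big]=\|\gamma(s)-z\|^2+\rho(s)\qquad\forall s\in\R,\ z\in\cH.
\end{equation}

\emph{Step 2: proof of (i).} Put $Q(\sigma,s):=\|w(\sigma)-\gamma(s)\|^2+\alpha(\sigma)+\rho(s)$. Fix real numbers $\sigma,s,h$, where $h$ may be negative. Take $n$ large, then $l$ large, then $j$ large. Apply \eqref{ane} to the times $t_n+\sigma$ and $t_j-t_l+s$, with the nonnegative shift $t_l-t_n+h$:
\begin{multline*}
\|u(t_l+\sigma+h)-u(t_j-t_n+s+h)\|^2\\
\le\|u(t_n+\sigma)-u(t_j-t_l+s)\|^2+\theta(t_n+\sigma)+\theta(t_j-t_l+s).
\end{multline*}
Let $j\to\infty$ and then $l\to\infty$. By \eqref{lim1} and \eqref{lim2},
\begin{multline*}
\|w(\sigma+h)-w(s+h-t_n)\|^2+\alpha(\sigma+h)+\alpha(s+h-t_n)\\
\le\|u(t_n+\sigma)-\gamma(s)\|^2+\rho(s)+\theta(t_n+\sigma).
\end{multline*}
Letting $n\to\infty$ gives $Q(\sigma+h,s+h)\le Q(\sigma,s)$. Since $h$ has arbitrary sign,
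\begin{equation}\label{inv}
Q(\sigma+h,s+h)=Q(\sigma,s)\qquad\forall\sigma,s,h\in\R.
\end{equation}
By \eqref{lim2},
\[
\lim_nQ(\sigma-t_n,s)=\|\gamma(\sigma)-\gamma(s)\|^2+\rho(\sigma)+\rho(s),
\]
so this expression is also invariant under a common shift of $\sigma$ and $s$. Taking $\sigma=s$ shows that $\rho$ is constant, and the first assertion of (i) follows. The second follows from
$\|\bar w-\gamma(t_n)\|^2\le Q(0,t_n)=Q(-t_n,0)\to2\rho$.

\emph{Step 3: proof of (ii).} In \eqref{adm} take $t=t_l-t_n+s$, and let $l\to\infty$ and then $n\to\infty$. By \eqref{lim1}, \eqref{lim2}, dominated convergence and the constancy of $\rho$,
\[
\|\gamma(s+h)-z\|^2-\|\gamma(s)-z\|^2+2\int_s^{s+h}\ip{q}{\gamma(r)-z}\,dr\le2he.
\]
Divide by $2h$ and let $h\downarrow0$.

\emph{Step 4: proof of (iii).} Let $\ell:=\lim_t\|u(t)-p\|$. By \eqref{lim1} and \eqref{lim2}, $\|\gamma(s)-p\|^2+\rho=\ell^2$, which is the first assertion.

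Suppose now that $\gamma\equiv p$, and translate so that $p=0$. Since $\|u(t)\|$ converges, expanding the squares in \eqref{ane} gives a function $\nu(t)\to0$ with
\[
\ip{u(t)}{u(t')}\le\ip{u(t+h)}{u(t'+h)}+\nu(t)+\nu(t')\qquad\forall t,t',h\ge0.
\]
Take $t=t_n$, $t'=t_l$ and $h=j-t_n$, where $j\ge t_n$ is an integer. Letting $l\to\infty$ we obtain
\begin{equation}\label{pers}
\ip{u(t_n)}{\bar w}\le\ip{u(j)}{w(j-t_n)}+\nu(t_n)\qquad\forall j\ge t_n.
\end{equation}
The kernel $\lim_t\ip{u(t+s)}{u(t+s')}=\ell^2-\frac12d(|s-s'|)$ is positive semidefinite, being a limit of Gram kernels. It therefore equals $\ip{\xi(s)}{\xi(s')}$ for a family $\{\xi(s)\}_{s\in\R}$ of vectors of norm $\ell$ that spans a dense subspace of some Hilbert space $\mathcal K$. For every finite linear combination,
\[
\Big\|\sum_ic_iw(j+s_i)\Big\|\le\liminf_n\Big\|\sum_ic_iu(t_n+j+s_i)\Big\|=\Big\|\sum_ic_i\xi(s_i)\Big\|.
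\]
So there are linear maps $V_j:\mathcal K\to\cH$ with $\|V_j\|\le1$ and $V_j\xi(s)=w(j+s)$.

We may assume that $\xi(-t_n)\wto\zeta$ in $\mathcal K$. Then $V_j\zeta=\gamma(j)=0$ for all $j$. Thus the bounded sequence $\{V_j^*u(j)\}$ is orthogonal to $\zeta$, and so is any weak cluster point $\phi$ of it. Since $\ip{u(j)}{w(j-t_n)}=\ip{V_j^*u(j)}{\xi(-t_n)}$, inequality \eqref{pers} gives
\[
\ip{u(t_n)}{\bar w}\le\ip{\phi}{\xi(-t_n)}+\nu(t_n)\qquad\forall n.
\]
In the limit, $\|\bar w\|^2\le\ip{\phi}{\zeta}=0$.
\end{proof}

\subsection{The algorithm and its convergence analysis}

For $m=2$ the following is Algorithm~1 of \cite{MDL}.

\begin{alg}\label{alg}
\textbf{Initialization.} Choose $x^0\in C$ and numbers $\beta_k>0$ with $\sum_k\beta_k=\infty$ and $\sum_k\beta_k^2<\infty$.

\noindent\textbf{Iteration} $k=0,1,\dots$ Take $g_i^k\in G_i(x^k)$ for $i=1,\dots,m$, and compute
\begin{align*}
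\eta_k&:=\max\{\beta_k,\|g_1^k\|,\dots,\|g_m^k\|\},\qquad\lambda_k:=\beta_k/\eta_k,\qquad y_0^k:=x^k,\\
y_i^k&:=\arg\min\{\lambda_kf_i(x^k,y)+\tfrac12\|y-y_{i-1}^k\|^2:\ y\in C\}\qquad(i=1,\dots,m),\\
x^{k+1}&:=y_m^k.
\end{align*}
\end{alg}

We write $g^k:=\sum_ig_i^k\in A(x^k)$, $\tau_k:=\sum_{j<k}\lambda_j$, $I_k:=(\tau_k,\tau_{k+1})$ and $\kappa:=\sum_{i=1}^mi^2$. Note that $\lambda_k\le1$ and $\|g^k\|\le m\eta_k$. The \emph{interpolant} of a sequence is the continuous curve that equals its $k$th term at $\tau_k$ and is affine on each $I_k$. When the sequence starts at an index $n>0$, we move the origin of time to $\tau_n$.

\begin{lem}\label{basic}
Under \emph{(B1)} the algorithm is well defined, and
\begin{equation}\label{main}
\|x^{k+1}-y\|^2\le\|x^k-y\|^2+2\lambda_kf(x^k,y)+\kappa\beta_k^2\qquad\forall y\in C.
\end{equation}
In particular $\|x^{k+1}-x^k\|\le\sqrt\kappa\,\beta_k$.
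\end{lem}

\begin{proof}
The $i$th objective $h_i$ is lower semicontinuous and $1$-strongly convex on $C$, so it has a unique minimizer $y_i^k$. Comparing $y_i^k$ with $y_i^k+t(y-y_i^k)$ and letting $t\downarrow0$ gives $h_i(y)\ge h_i(y_i^k)+\frac12\|y-y_i^k\|^2$. With $d_i:=\|y_i^k-y_{i-1}^k\|$ this reads
\[
\|y_i^k-y\|^2\le\|y_{i-1}^k-y\|^2-d_i^2+2\lambda_kf_i(x^k,y)-2\lambda_kf_i(x^k,y_i^k).
\]
Also $-\lambda_kf_i(x^k,y_i^k)\le\lambda_k\|g_i^k\|\,\|y_i^k-x^k\|\le\beta_k(d_1+\dots+d_i)$. Summing over $i$ and using $2(m-i+1)\beta_kd_i-d_i^2\le(m-i+1)^2\beta_k^2$ proves \eqref{main}. For the last claim take $y=x^k$.
\end{proof}

If $S=S^d$, then \eqref{main} with $y=x^*$ shows that, for every $x^*\in S$,
\begin{equation}\label{fejer}
\|x^k-x^*\|\ \text{converges}\qquad\text{and}\qquad\sum_k\lambda_k|f(x^k,x^*)|<\infty.
\end{equation}

\begin{thm}\label{thm1}
Assume \emph{(B1), (B2), (B3)} and \emph{(B4)}. Then the sequence $\{x^k\}$ of Algorithm~\ref{alg} converges weakly to a solution of \emph{(EP)}. If \emph{(B5)} also holds, it converges in norm.
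\end{thm}

\begin{proof}
By \eqref{fejer} and (B2) there is $M$ with $\eta_k\le M$ for all $k$. Hence $\sum_k\lambda_k=\infty$. Summing \eqref{main} with $y=P_Sx^n$ gives
\[
\|x^k-P_Sx^n\|^2\le\dist(x^n,S)^2+\kappa\sum_{j\ge n}\beta_j^2\qquad(k\ge n).
\]
So if $\liminf_n\dist(x^n,S)=0$, then $\{x^k\}$ is a Cauchy sequence with limit in $S$, and we are done. Otherwise we discard finitely many terms and assume that $\dist(x^k,S)\ge\delta>0$ for all $k$.

Let $u$ be the interpolant of $\{x^k\}$. On $I_k$ we have $u'=-a^k$, where $a^k:=(x^k-x^{k+1})/\lambda_k$. By Lemma~\ref{basic}, $\|a^k\|\le L:=\sqrt\kappa M$, and $\|u(t)-x^k\|\le\sqrt\kappa\beta_k$ on $I_k$. In particular $\|u(t)-x^*\|$ converges for every $x^*\in S$. Expanding the left side of \eqref{main} gives
\begin{equation}\label{vel}
\ip{a^k}{y-x^k}\le f(x^k,y)+\frac{\kappa\beta_k^2}{2\lambda_k}\qquad\forall y\in C.
\end{equation}

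\emph{Step 1: admissible triples.} Fix $x^*\in S$ and put $D(x):=-f(x,x^*)\ge0$. Let $B$ be the closed convex hull of $x^*$ and all the iterates, let $R$ be its diameter, and let $c$ be given by (B4). Define
\[
\varepsilon_k:=cD(x^k)+\frac{\kappa\beta_k^2}{2\lambda_k},\qquad\varepsilon(t):=\varepsilon_k\quad(t\in I_k).
\]
By \eqref{fejer}, $\int_0^\infty\varepsilon(t)\,dt<\infty$. We claim that, for all $k,j$, all $z\in B$ and all $q\in A(z)$,
\begin{align}
\ip{a^k-a^j}{x^j-x^k}&\le(1+2LR)(\varepsilon_k+\varepsilon_j),\label{pair}\\
\ip{a^k-q}{z-x^k}&\le cD(z)+\big(1+(L+\|q\|)R\big)\varepsilon_k.\label{test}
\end{align}
If $D(x^k)>1/c$, then $\varepsilon_k>1$ and both follow from the Cauchy--Schwarz inequality. If $D(x^k)\le1/c$, then \eqref{rel} applies with $x=x^k$. Combined with \eqref{vel} for $k$ and for $j$, it bounds the left side of \eqref{pair} by $\varepsilon_k+\varepsilon_j$. Combined with \eqref{vel} and $\ip{q}{x^k-z}\le f(z,x^k)$, it bounds the left side of \eqref{test} by $cD(z)+\varepsilon_k$. This proves the claim.

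For $t\in I_k$ we have $\ip{a^k}{x^k-u(t)}\le\lambda_k\|a^k\|^2\le2\varepsilon_k$. So \eqref{test} yields
\begin{equation}\label{der}
\frac12\frac{d}{dt}\|u(t)-z\|^2\le\ip{q}{z-x^k}+cD(z)+\big(3+(L+\|q\|)R\big)\varepsilon(t)\qquad(t\in I_k).
\end{equation}
Since $\varepsilon$ is integrable and $\sup_{t\in I_k}\|u(t)-x^k\|\to0$, the triple $(z,q,cD(z))$ is admissible for $u$ whenever $z\in B$ and $q\in A(z)$.

\emph{Step 2: $u$ is almost nonexpansive or asymptotically regular.} Keep the notation of Step~1 and fix $\eta>0$. Call an index $k$ \emph{slow} if $\eta_k<\eta$. If $k$ is not slow, then $\beta_k=\beta_k^2/(\lambda_k\eta_k)\le2\varepsilon_k/(\kappa\eta)$. So if $t\in I_k$, $t'\in I_j$ and neither index is slow, \eqref{pair} gives
\[
\ip{u'(t)-u'(t')}{u(t)-u(t')}\le(1+2LR)(\varepsilon_k+\varepsilon_j)+2L\sqrt\kappa(\beta_k+\beta_j)\le K_\eta(\varepsilon_k+\varepsilon_j)
\]
for a constant $K_\eta$. Put $\theta_\eta(t):=2K_\eta\int_t^\infty\varepsilon(r)\,dr$. By integration,
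\begin{equation}\label{loc}
\|u(t+h)-u(t'+h)\|^2\le\|u(t)-u(t')\|^2+\theta_\eta(t)+\theta_\eta(t')
\end{equation}
whenever $t\le t'$, $h\ge0$ and $(t,t'+h)$ meets no $I_k$ with $k$ slow. If $\inf_k\eta_k>0$, we take $\eta$ equal to this infimum and conclude that $u$ is almost nonexpansive.

Suppose that $\inf_k\eta_k=0$, and fix $\eta>0$ and $h>0$. There are infinitely many slow indices. For a slow $n$ we have $\|g^n\|\le m\eta$ and $D(x^n)\le\ip{g^n}{x^n-x^*}\le m\eta R$. Integrating \eqref{der} with $(z,q)=(x^n,g^n)$ shows that, for all large slow $n$,
\begin{equation}\label{slow}
\|u(t)-x^n\|\le\omega:=\big(3(1+c)(1+h)mR\eta\big)^{1/2}\qquad\forall t\in[\tau_n,\tau_n+1+h].
\end{equation}
Given a large $t$, let $n<n'$ be the consecutive slow indices with $\tau_n\le t<\tau_{n'}$. Put $\sigma:=\min\{\tau_{n'},t+h\}$ and $t_0:=\min\{t,\tau_{n+1}\}$. Then $\|u(t+h)-u(\sigma)\|\le\omega$, either trivially or by \eqref{slow} for $n'$. By \eqref{slow} for $n$ and $\lambda_n\le1$,
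\[
\|u(t_0+\sigma-t)-u(t_0)\|\le2\omega.
\]
If $t_0<t$, then $(t_0,\sigma)$ meets no slow interval, so \eqref{loc} applies with the shift $t-t_0$. Whether or not $t_0<t$, we get $\|u(\sigma)-u(t)\|^2\le4\omega^2+2\theta_\eta(t_0)$. As $t\to\infty$ we have $t_0\to\infty$, and therefore
\[
\limsup_{t\to\infty}\|u(t+h)-u(t)\|\le3\omega.
\]
Letting $\eta\downarrow0$ shows that $u$ is asymptotically regular.

\emph{Step 3: every weak cluster point is a solution.} Let $\bar w$ be a weak cluster point of $\{x^k\}$, and let $\gamma$ be given by Lemma~\ref{key}. Choose $s$ at which $\gamma$ is differentiable, and put $x^*:=P_S\gamma(s)$ and $v:=\gamma(s)-x^*$. By Lemma~\ref{key}(iii), $\ip{\gamma'(s)}{v}=0$.

Apply Step~1 to this $x^*$. Put $\vartheta:=1/(c+2)$ and $z:=x^*+\vartheta v\in B$, and take $q\in A(z)$. Lemma~\ref{key}(ii) gives
\[
(1-\vartheta)\ip{q}{v}\le cD(z)\le c\ip{q}{z-x^*}=c\vartheta\ip{q}{v}.
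\]
Since $1-\vartheta>c\vartheta$, we obtain $\ip{q}{z-x^*}\le0$. Hence $z\in S$ by (B3). But $\|\gamma(s)-z\|=(1-\vartheta)\dist(\gamma(s),S)$, so $\gamma(s)=x^*$. Lemma~\ref{key}(iii) now gives $\bar w=x^*\in S$. By \eqref{fejer} and Lemma~\ref{opial}, $x^k\wto\bar x$ for some $\bar x\in S$.

\emph{Step 4: strong convergence.} By \eqref{fejer} and $\sum_k\lambda_k=\infty$, we have $f(x^k,\bar x)\to0$ along a subsequence. Under (B5) this subsequence converges to $\bar x$ in norm. Since $\|x^k-\bar x\|$ converges, its limit is zero.
\end{proof}

For monotone bifunctions we need neither boundedness on bounded sets nor the existence of a solution.

\begin{thm}\label{thm2}
Assume \emph{(B1)} and \emph{(B2$'$)}, and let $f$ be monotone. Then Algorithm~\ref{alg} satisfies $\sum_k\lambda_k=\infty$, and the following hold.
\begin{itemize}
\item[(i)] Suppose that $S\ne\emptyset$ and
\begin{equation}\label{P0}
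q\in A(x),\quad\ip{q}{x-x^*}=0\ \ \forall x^*\in S\quad\Longrightarrow\quad x\in S.
\end{equation}
Then $\{x^k\}$ converges weakly to a solution. If \emph{(B5)} also holds, it converges in norm.
\item[(ii)] If $S=\emptyset$ and $A$ is paramonotone, then $\|x^k\|\to\infty$.
\end{itemize}
\end{thm}

When $S\neq\emptyset$, condition \eqref{P0} holds if $f$ is paramonotone with respect to $S$, by Remark~\ref{rem1}. It also holds if $A$ is paramonotone or demipositive, directly from the definitions. So for paramonotone $A$, the iterates either converge weakly to a solution or tend to infinity in norm, according as (EP) is solvable or not.

\begin{proof}
\emph{Step 1: comparison with proximal sequences.} Fix $n$, and put $p^n:=x^n$ and $q^n:=g^n$. For $k\ge n$, Lemma~\ref{res} provides $p^{k+1}\in C$ with
\[
q^{k+1}:=(p^k-p^{k+1})/\lambda_k\in A(p^{k+1}).
\]
Monotonicity of $A$ gives $\ip{q^k-q^{k+1}}{q^{k+1}}\ge0$. So $\|q^k\|$ is nonincreasing and bounded by $L:=\|g^n\|$. Next,
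\[
\lambda_kf(x^k,p^{k+1})\le-\lambda_kf(p^{k+1},x^k)\le-\ip{p^k-p^{k+1}}{x^k-p^{k+1}}.
\]
Inserting this into \eqref{main} with $y=p^{k+1}$ and completing the square, we get
\[
\|x^{k+1}-p^{k+1}\|^2+\|p^k-p^{k+1}\|^2\le\|x^k-p^k\|^2+\kappa\beta_k^2.
\]
With $\delta_n:=(\kappa\sum_{k\ge n}\beta_k^2)^{1/2}$, it follows that
\begin{equation}\label{shadow}
\sup_{k\ge n}\|x^k-p^k\|\le\delta_n,\qquad\sum_{k\ge n}\|p^k-p^{k+1}\|^2\le\delta_n^2.
\end{equation}

\emph{Step 2: $\sum_k\lambda_k=\infty$.} Suppose not. Since $\|p^k-p^{k+1}\|\le L\lambda_k$, the sequence $\{p^k\}$ converges in norm. By \eqref{shadow}, $\limsup_{k,j\to\infty}\|x^k-x^j\|\le2\delta_n$. This holds for every $n$, so $\{x^k\}$ converges in norm. By (B2$'$) the numbers $\eta_k$ are then bounded, and $\sum_k\beta_k=\infty$ gives $\sum_k\lambda_k=\infty$, a contradiction.

\emph{Step 3: the limit curve.} Fix $n$ and let $u$ be the interpolant of $\{p^k\}_{k\ge n}$. It is $L$-Lipschitz. On $I_k$ we have $u'=-q^{k+1}$ and $\|u(t)-p^{k+1}\|\le\|p^k-p^{k+1}\|\le L\lambda_k$.

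If $\|q^k\|\to0$, then $u$ is asymptotically regular. Otherwise $\inf_k\|q^k\|>0$, and \eqref{shadow} gives $\sum_k\lambda_k^2<\infty$. For $t\in I_k$ and $t'\in I_j$, monotonicity of $A$ yields
\[
\ip{u'(t)-u'(t')}{u(t)-u(t')}\le2L^2(\lambda_k+\lambda_j).
\]
The function equal to $\lambda_k$ on $I_k$ is integrable, so in this case $u$ is almost nonexpansive.

For $z\in C$, $q\in A(z)$ and $t\in I_k$, monotonicity also gives
\[
\frac12\frac{d}{dt}\|u(t)-z\|^2\le\ip{q}{z-u(t)}+(L+\|q\|)\|p^k-p^{k+1}\|.
\]
The last term tends to $0$ by \eqref{shadow}, so $(z,q,0)$ is admissible for $u$.

Suppose that $\{p^k\}$ has a weak cluster point $\bar w$. Let $\gamma$ be given by Lemma~\ref{key}, and let $\gamma$ be differentiable at $s$. By Lemma~\ref{res} there is $z\in C$ with $q:=\gamma(s)-\gamma'(s)-z\in A(z)$. For this pair, Lemma~\ref{key}(ii) reads $\|\gamma(s)-z\|^2\le0$. Thus
\begin{equation}\label{traj}
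-\gamma'(s)\in A(\gamma(s))\quad\text{wherever $\gamma$ is differentiable.}
\end{equation}

\emph{Step 4: proof of (i).} For $x^*\in S$ we have $\ip{p^k-p^{k+1}}{p^{k+1}-x^*}\ge0$. So $\|p^k-x^*\|$ is nonincreasing, and $\|u(t)-x^*\|$ converges. With $\bar w,\gamma,s$ as in Step~3, Lemma~\ref{key}(iii) gives $\ip{\gamma'(s)}{\gamma(s)-x^*}=0$ for all $x^*\in S$. By \eqref{traj} and \eqref{P0}, $\gamma(s)\in S$. Applying Lemma~\ref{key}(iii) with $p=\gamma(s)$, we get $\bar w=\gamma(s)\in S$.

Thus all weak cluster points of $\{p^k\}$ lie in $S$. By \eqref{shadow}, every weak cluster point of $\{x^k\}$ is within $\delta_n$ of $S$. Since $n$ is arbitrary and $S$ is closed, it belongs to $S$. Weak convergence follows from \eqref{fejer} and Lemma~\ref{opial}. Strong convergence under (B5) follows as in Theorem~\ref{thm1}.

\emph{Step 5: proof of (ii).} Suppose that $\{x^k\}$ has a bounded subsequence. By \eqref{shadow} with $n=0$, the sequence $\{p^k\}$ has a weak cluster point, so Step~3 provides a curve $\gamma$. Let $s,s'$ be points where $\gamma$ is differentiable. Differentiating the squared distance in Lemma~\ref{key}(i) at $h=0$ gives
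\[
\ip{\gamma'(s)-\gamma'(s')}{\gamma(s)-\gamma(s')}=0.
\]
By \eqref{traj} and paramonotonicity, $-\gamma'(s')\in A(\gamma(s))$. Fix $s$ and average over $s'\in[0,T]$. Since $A(\gamma(s))$ is closed and convex,
\[
\frac{\gamma(0)-\gamma(T)}{T}\in A(\gamma(s))\qquad\forall T>0.
\]
By Lemma~\ref{key}(i), $\gamma(T)$ stays bounded along some sequence $T\to\infty$. Hence $0\in A(\gamma(s))$, which contradicts $S=\emptyset$.
\end{proof}

\begin{rem}
The proofs use the subproblems only through \eqref{main}. The projection step $x^{k+1}=P_C(x^k-\lambda_kg^k)$ satisfies \eqref{main} with $\kappa=m^2$. So both theorems also hold for the projected subgradient method of \cite{SS}, with exact data and the present stepsizes, in any Hilbert space.
\end{rem}

\section{Examples}

For a component $f_i(x,y)=\ip{F_i(x)}{y-x}$ we take $G_i(x)=\{F_i(x)\}$. Unless stated otherwise, $C=\cH$. The first two examples are covered by our theorems, but neither by \cite{MDL} nor by results that assume demipositivity.

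\begin{exa}[A problem that is not pseudomonotone]\label{ex1}
Let $\cH=\R\times\ell^2$, let $\{e_n\}$ be the standard basis of $\ell^2$, and let $\Lambda e_n=e_n/n$. For $x=(s,v)$ put
\[
F_1(x):=(s-2\|v\|,\ v+\Lambda v),\qquad F_2(x):=(0,\ N(v_1)e_1),
\]
where $N(r):=r(2+\sin(1/r))$ and $N(0):=0$. The map $F_1$ is Lipschitz. It is strictly monotone, because
\[
\ip{F_1(x)-F_1(x')}{x-x'}\ge(|s-s'|-\|v-v'\|)^2+\ip{\Lambda(v-v')}{v-v'}.
\]
For $F=F_1+F_2$ and $x\ne0$,
\[
-f(x,0)=\ip{F(x)}{x}=(s-\|v\|)^2+\ip{\Lambda v}{v}+N(v_1)v_1>0.
\]
So $S=\{0\}$, and (B1), (B2), (B3) hold. Since $r^2\le N(r)r\le3r^2$,
\[
f(x,x')+f(x',x)\le N(v_1)v_1'+N(v_1')v_1\le-3\,[f(x,0)+f(x',0)].
\]
Hence (B4) holds and Theorem~\ref{thm1} applies.

On the other hand, $x_n:=(1,e_n)\wto(1,0)$ and $f(x_n,0)=-1/n$ for $n\ge2$, while $f((1,0),0)=-1$. So $f(\cdot,0)$ is not weakly upper semicontinuous and $F$ is not demipositive.

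Nor is $f$ pseudomonotone. On the half-plane of points $(s,re_1)$ with $r>0$, the map $F$ is $(s,r)\mapsto(s-2r,\,4r+r\sin(1/r))$. Take $x=(1,r)$ with $r=1/(2\pi j)$, and $d=(d_1,1)$ with $d_1=-4r/(1-2r)$. Then $\ip{F(x)}{d}=0$, and
\[
\ip{F'(x)d}{d}=d_1^2-2d_1+4-2\pi j<0
\]
for large $j$. For $y=x+td$ with small $t>0$ we get $f(x,y)=0<f(y,x)$.
\end{exa}

\begin{exa}[Unbounded subgradients]
Keep $F_1$ from Example~\ref{ex1}, and take $f_2(x,y):=\varphi(y)-\varphi(x)$ with
\[
\varphi(s,v):=\sum_nn\max\{v_n-1,0\}^2,\qquad G_2(x):=\{\nabla\varphi(x)\}.
\]
The sum is locally finite, so $\varphi$ is convex and continuously differentiable. The operator $A=F_1+\nabla\varphi$ is strictly monotone, $S=\{0\}$, and Theorem~\ref{thm2} applies. Here (B2) fails, since $\|\nabla\varphi(0,2e_n)\|=2n$. The points $(1,e_n)$ again rule out weak upper semicontinuity and demipositivity.
\end{exa}

The remaining examples concern the necessity of the assumptions. Complex spaces are regarded as real ones.

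\begin{exa}[Assumption (B4) cannot be omitted from Theorem~\ref{thm1}]
On $E=L^2([0,2\pi];\mathbb C)$ let $(Kv)(\omega):=i\omega v(\omega)$. Let $v^0$ be smooth, with compact support in $(0,2\pi)$ and $\|v^0\|=3$. Each Fourier coefficient of $e^{-tK}v^0$ is an integrable function of $t$. So there is a bounded operator $\Lambda$, diagonal in the Fourier basis with positive entries, such that $\int_0^\infty\|\Lambda e^{-tK}v^0\|\,dt\le1$. The operator $T:=K+\Lambda$ is monotone, and Duhamel's formula gives $\|e^{-tT}v^0\|\ge2$ for $t\ge0$.

On $\cH=\mathbb C\times E$ take $m=1$ and
\[
F(\xi,v):=\big(i\xi+\max\{1-\|v\|,0\}\,\xi,\ Tv\big).
\]
Then $\ip{F(x)}{x}>0$ for $x\ne0$, so $S=\{0\}$ and (B1), (B2), (B3) hold. Start at $(1,v^0)$, with $\exp(\frac12\|T\|^2\sum_k\beta_k^2)\le4/3$. Suppose that $|\xi^j|\ge1$ and $\|v^j\|\ge1$ for $j<k$. Then $|\xi^k|\ge1$, and $\lambda_j\le\beta_j$ for $j<k$. Since $\|I-\lambda T-e^{-\lambda T}\|\le\frac12\lambda^2\|T\|^2$, we have
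\[
\Big\|\prod_{j<k}(I-\lambda_jT)-e^{-\tau_kT}\Big\|\le\frac13,
\]
and so $\|v^k\|\ge1$. By induction $|\xi^k|\ge1$ for all $k$, and $\{x^k\}$ does not converge weakly to the solution.
\end{exa}

\begin{exa}[Assumption (B2$'$) cannot be omitted from Theorem~\ref{thm2}]
Let $C=[0,\infty)\subset\R$, $F_1=1+\psi$ and $F_2=-\psi$, where $\psi(x)=1/(x-1)$ for $x>1$ and $\psi(x)=0$ otherwise. Then $f(x,y)=y-x$ and $S=\{0\}$. If $x^0=2$ and $\beta_k\le1$, then $x^{k+1}=x^k-\beta_k(x^k-1)/x^k>1$ for all $k$.
\end{exa}

\begin{exa}[Paramonotonicity cannot be omitted from Theorem~\ref{thm2}(ii)]
This is an adaptation of Edelstein's isometry \cite{Ed}. On complex $\ell^2$ take $m=1$ and $F(x)_j:=i\omega_j(x_j-1)$, where $\omega_j=2\pi/j!$. The map $F$ is Lipschitz and monotone, and it has no zero. Starting from $x^0=0$ we get $x_j^k=1-\prod_{l<k}(1-i\lambda_l\omega_j)$. Hence $\|F(x^k)\|\ge2\pi$, $\lambda_k\le\beta_k$, and
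\[
|x_j^k-(1-e^{-i\omega_j\tau_k})|\le\exp\Big(\tfrac12\omega_j^2\sum_l\beta_l^2\Big)-1.
\]
The right side is square summable in $j$. The curve $t\mapsto(1-e^{-i\omega_jt})_j$ is Lipschitz and tends to $0$ along $t=n!$. Since $\tau_k\to\infty$ and $\lambda_k\le1$, the sequence $\{x^k\}$ has a bounded subsequence.
\end{exa}

\section{Conclusion}

The splitting gradient algorithm of \cite{MDL} converges weakly without any weak continuity of the bifunction. With subgradients bounded on bounded sets, monotonicity can be relaxed to (B4). For monotone bifunctions, locally bounded subgradients suffice, and paramonotonicity of the associated operator leaves two possibilities: weak convergence to a solution, or divergence to infinity when there is none. We do not know whether (B4) can be replaced by pseudomonotonicity in Theorem~\ref{thm1}.

\end{document}
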